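\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac1n\sum_{i\in[n]}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Tail Law of Gradient Noise in Deep Networks:\\
Lognormal Limits, Sharp Orlicz Scales and Stable Minibatches}
\author{Claude}
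\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent High-probability guarantees for stochastic gradient descent start from an assumed tail for the gradient noise, such as sub-Gaussian, sub-Weibull or $\beta$-heavy. We derive this tail for normalized residual networks with Gaussian weights, a general activation, and depth proportional to width. The weights are held fixed, and the only randomness is the choice among $n$ training examples. If the network uses dropout or lies in the chaotic phase, the noise norm is asymptotically lognormal with an explicit log-variance $\sigma^2$, and the lognormal tail exponent persists up to the largest example. Relative to the median, the $\beta$-heavy Orlicz scale stays bounded for every $\beta<2$. For $\beta>2$, and for every sub-Weibull class, the scale grows as $\exp((\sigma+o(1))\sqrt{2\log n})$. In the ordered phase no heavy tail forms. When the depth-to-width ratio grows slowly, the noise of a minibatch of size $B$ converges to an $\alpha$-stable law if $\alpha=\lim\sqrt{2\log B}/\sigma$ is below $2$, and to a Gaussian law if it is above $2$. The results hold at initialization and, in a teacher--student model, at the population minimizer and at the equilibrium of Langevin training.
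\end{abstract}

\section{Introduction}

Every high-probability analysis of stochastic gradient descent (SGD) needs a model for the difference between a sampled gradient and the full gradient. Experiments on deep networks have not settled which model is right. \citet{simsekli} report $\alpha$-stable noise, \citet{panigrahi} find Gaussian noise at large batch sizes, and \citet{chmiel} find nearly lognormal backpropagated gradients. The theory has accordingly been developed under several competing assumptions.

\citet{tong} recently proposed the $\beta$-heavy-tailed class of \citet{chamakh} as a noise model. It allows tails of order $\exp(-c\log^\beta t)$, so it contains the lognormal laws, which no sub-Weibull class does. They prove guarantees for SGD given a uniform bound on the conditional Orlicz scale of the noise. They leave open when such a bound is justified, how the scale depends on the sample size, and how the architecture determines the tail.

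Their theoretical motivation is the theorem of \citet{hn1} that gradients of deep random networks are lognormal. As they point out, that theorem concerns a different quantity: it fixes the input and draws the weights, whereas a step of SGD fixes the weights and draws the input. The distinction matters. We exhibit networks whose gradient is lognormal over the weights although all examples have asymptotically the same gradient norm. Finding the tail of the noise requires the joint behavior of the whole dataset under one draw of the weights, including its most extreme examples. We determine this behavior for normalized residual networks.

\paragraph{Contributions.}
\begin{itemize}
\item With dropout, or in the chaotic phase, the conditional law of the noise norm is asymptotically lognormal. We compute its log-variance and its tail exponent down to probability $1/n$, for datasets of any polynomial size (Theorem~\ref{thm:law}).
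\item We find the growth in $n$ of the Orlicz scale for every $\beta>1$ and every sub-Weibull class. The $\beta$-heavy model holds with a bounded relative scale for $\beta<2$. For $\beta>2$ and for sub-Weibull models the relative scale diverges (Theorem~\ref{thm:orlicz}).
\item Minibatch noise undergoes a transition from $\alpha$-stable to Gaussian at an explicit batch size (Theorem~\ref{thm:batch}). Lognormal, stable and Gaussian noise thus all arise from one architecture.
\item In the ordered phase the heavy tail disappears (Theorem~\ref{thm:ordered}). All four theorems also hold at trained weights in a teacher--student model (Corollary~\ref{cor:teacher}).
\end{itemize}
To our knowledge, this is the first derivation of the tail law of gradient noise from the architecture of a deep nonlinear network.

\paragraph{Organization.}
Section~\ref{sec:setup} defines the networks and their phases, and Section~\ref{sec:main} states the results. Section~\ref{sec:conclusion} describes their limits. The appendices contain the proofs.

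\subsection{Related Work}

\paragraph{Noise models for SGD.}
\citet{liliu} and \citet{madden} analyze SGD under sub-Weibull noise, and \citet{tong} under $\beta$-heavy noise. In each case the tail is a hypothesis. \citet{wu} argue that apparent heavy tails reflect an insufficient batch size, which Theorem~\ref{thm:batch} quantifies in our model. \citet{gurbuz}, \citet{hodgkinson} and \citet{agrawal} show that multiplicative noise can give the \emph{iterates} heavy tails. Our tails are present at a single parameter value, with bounded data.

\paragraph{Networks with depth proportional to width.}
Lognormal limits for one input are due to \citet{hn1} and, for the outputs of residual networks, to \citet{lnr1}. \citet{hn2} and \citet{seleznova} estimate the first two moments of entries of the tangent kernel. \citet{lnr2} describe the forward covariance of finitely many inputs in shaped networks. These works describe fluctuations over the weights. The ordered and chaotic phases, and the fact that dropout removes the fixed point at correlation one, come from \citet{poole} and \citet{schoenholz}.

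\paragraph{Probabilistic tools.}
We compare the log-gradients of the $n$ examples with the random energy model of \citet{derrida}. The comparison is a martingale form of Lindeberg's method with smooth maxima, as in \citet{chatterjee} and \citet{cck}. The stable-to-Gaussian transition for sums of \emph{independent} lognormal variables is due to \citet{bkl} and \citet{bbm}. Our contribution to Theorem~\ref{thm:batch} is the reduction of a fixed network to that setting. Limit theorems for a fixed realization of a random flow, in fixed dimension, appear in \citet{dkk}.

\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and use Euclidean norms. The letters $Z$ and $N$, with or without indices, denote standard normal variables. All limits are taken as the width $m$ tends to infinity, and $O_P$ and $o_P$ refer to the draw of the network. Constants may depend on the fixed model parameters but not on $m$.

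\subsection{Network and Noise Model}

Fix a residual weight $a>0$, a dropout keep probability $q\in(0,1]$, and a nonconstant, locally Lipschitz activation $\psi:\RR^p\to\RR$ whose gradient grows at most polynomially. Ordinary activations have $p=1$ and gated units have $p=2$. For a unit input $x_i\in\RR^m$, set $h_0^i=x_i$ and, for $k\in[L]$,
\begin{equation}\label{eq:net}
F_k^i(h)=ah+\frac1m\sum_{j\in[m]}\omega^i_{kj}\,\psi(W_{kj}h)\,V_{kj},
\qquad
h_k^i=\frac{F_k^i(h_{k-1}^i)}{\|F_k^i(h_{k-1}^i)\|}.
\end{equation}
The output is $f_i=\ip{o}{h_L^i}$. The weights $W_{kj}\in\RR^{p\times m}$ and $V_{kj}\in\RR^m$ have standard normal entries, $o\sim\mathcal N(0,I/m)$, and the masks $\omega_{kj}^i$ are Bernoulli$(q)$. All are independent. This is a stack of two-layer residual blocks, each followed by RMS normalization. Rescaling $F_k^i$ does not change the network, so we assume
\[
a^2+q\,\EE\psi(z)^2=1,\qquad z\sim\mathcal N(0,I_p).
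\]
We treat a mask as part of its example, and ``the network'' means all weights and masks.

\begin{definition}[Phases]
Let $\chi=a^2+q\,\EE\|\nabla\psi(z)\|^2$. The network is \emph{decorrelating} if $q<1$ or $\chi>1$. It is \emph{ordered} if $q=1$ and $\chi<1$.
\end{definition}

The chaotic condition $\chi>1$ says that $\EE\|\nabla\psi\|^2>\EE\psi^2$. It holds for every gated unit $\psi(z)=\phi(z_1)z_2$ with $\phi$ nonconstant, such as SwiGLU. By the Gaussian Poincar\'e inequality it also holds for every nonlinear activation with mean zero, such as $\tanh$. ReLU with dropout is decorrelating and has $\chi=1$, so its gradients do not explode exponentially. Sigmoid and softplus without dropout are ordered.

The trainable vector $w$ consists of the weights of the first $L_0$ blocks. We allow any fixed $L_0$. If $\chi>1$ we also allow $L_0=L$, so that every block is trained. For labels $y_i\in\{\pm1\}$ and a margin loss $\lambda$, define
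\[
g_i=\nabla_w\lambda(y_if_i),\qquad \bar g=\avg g_i,\qquad \epsilon_i=g_i-\bar g .
\]
Given the network, the noise of an SGD step is uniform on $\epsilon_1,\dots,\epsilon_n$. Let $M$ be a median of the norms $\|\epsilon_i\|$.

\begin{assumption}\label{asm}
The derivative $\lambda'$ is Lipschitz and $|\lambda'(0)|=1$. The inputs and labels are deterministic, and $\log n\asymp\log m$. If $q=1$, then $\max_{i\ne j}|\ip{x_i}{x_j}|$ is bounded away from $1$. The ratio $\tau_m=L/m$ is bounded away from $0$, and $\tau_m=o(\log m)$.
\end{assumption}

The logistic and square losses qualify after rescaling. When $q<1$, the same input may occur many times with different masks.

For a continuous, strictly increasing, unbounded $\Psi$ with $\Psi(0)=0$, the conditional Orlicz scale is
\[
K_\Psi=\inf\Big\{K>0:\avg\Psi(\|\epsilon_i\|/K)\le1\Big\}.
\]
The $\beta$-heavy model uses $\Psi_\beta(x)=\exp(\log^\beta(1+x))-1$, which is convex for $\beta>1$ \citep[Appendix~B]{tong}. The sub-Weibull models use $\exp(x^{1/\theta})-1$ with $\theta>0$.

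\section{Main Results}\label{sec:main}

Assumption~\ref{asm} is in force throughout. For standard Gaussian vectors $z,z'\in\RR^p$ with cross-covariance $cI_p$, define the correlation map
\[
R(c)=a^2c+q^2\,\EE[\psi(z)\psi(z')].
\]
In the decorrelating phase $R$ has a unique fixed point $c_*\in[0,1)$; see Lemma~\ref{lem:overlap}. Take $z,z'$ with correlation $c_*$. Take $\zeta,\zeta'\sim\mathcal N(0,I_p)$ and $\omega,\omega'\sim\mathrm{Bernoulli}(q)$, independent of each other and of $(z,z')$. Put
\[
Q=\omega\big(\chi^{-1}\ip{\nabla\psi(z)}{\zeta}^2-\psi(z)^2\big),
\]
and define $Q'$ in the same way from the primed variables. The constant that governs the noise is
\begin{equation}\label{eq:v}
v=\frac18\EE(Q-Q')^2+\frac12(1-a^4)(1-c_*^2)+\frac12\Big(1-\frac{a^4}{\chi^2}\Big)>0.
\end{equation}

\subsection{The Conditional Law of the Noise}

\begin{theorem}\label{thm:law}
Suppose that the network is decorrelating and $\tau_m\to\tau\in(0,\infty)$. Let $\sigma^2=v\tau$.
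\begin{enumerate}
\item[(i)] The noise norm is asymptotically lognormal:
\[
\sup_{t\in\RR}\Big|\frac1n\#\{i:\|\epsilon_i\|\le Me^{\sigma t}\}-\PP(Z\le t)\Big|=o_P(1).
\]
\item[(ii)] For every $t\in(0,\sqrt2\,\sigma)$,
\[
\frac1n\#\big\{i:\|\epsilon_i\|\ge Me^{t\sqrt{\log n}}\big\}=n^{-t^2/(2\sigma^2)+o_P(1)}.
\]
Moreover, $\max_i\|\epsilon_i\|=M\exp\big((\sqrt2\,\sigma+o_P(1))\sqrt{\log n}\big)$.
\end{enumerate}
\end{theorem}

The limit does not depend on the data. The sample size may far exceed the number of parameters, so the examples cannot be treated as independent. In general $\sigma^2$ is smaller than the log-variance over the weights, because part of that variance comes from a factor shared by all examples. The median $M$ absorbs this factor.

\subsection{Sharp Orlicz Scales}

\begin{theorem}\label{thm:orlicz}
Under the hypotheses of Theorem~\ref{thm:law},
\[
\log\frac{K_\Psi}{M}=
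\begin{cases}
O_P(1),&\Psi=\Psi_\beta,\ 1<\beta<2,\\[2pt]
\big((\sqrt2\,\sigma-1)_++o_P(1)\big)\sqrt{\log n},&\Psi=\Psi_2,\\[2pt]
\big(\sqrt2\,\sigma+o_P(1)\big)\sqrt{\log n},&\Psi=\Psi_\beta,\ \beta>2,\ \text{or $\Psi$ sub-Weibull}.
\end{cases}
\]
\end{theorem}

Noise on a finite dataset belongs to every Orlicz class, so the classes differ only in their scales \citep{madden,tong}. For these networks a sub-Weibull scale has the same leading exponent as the largest noise vector. The $\beta$-heavy scale with $\beta<2$ is of the order of a typical noise vector.

\subsection{Minibatch Noise}

Let $\epsilon^{(B)}=B^{-1}\sum_{b\in[B]}\epsilon_{j_b}$, where the $j_b$ are independent and uniform on $[n]$. We project it on a standard Gaussian direction $U$ in parameter space, which is drawn once and then held fixed.

\begin{theorem}\label{thm:batch}
Suppose that the network is decorrelating, $\tau_m\to\infty$, and
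\[
\sqrt{\frac{2m\log B}{vL}}\longrightarrow\alpha\in(0,\infty)\setminus\{2\}.
\]
There are positive scales $M_B$, determined by the network and $U$, such that the conditional law of $\ip{\epsilon^{(B)}}{U}/M_B$ given the network and $U$ converges weakly in probability. If $\alpha<2$, the limit is the symmetric $\alpha$-stable law with characteristic function $e^{-|s|^\alpha}$. If $\alpha>2$, it is $\mathcal N(0,1)$.
\end{theorem}

The transition occurs at $B=\exp((2+o(1))vL/m)$. Below it, the stable index decreases with depth and increases with width and batch size. A stable fit to minibatch noise is therefore compatible with lognormal per-example gradients.

\subsection{The Ordered Phase}

\begin{theorem}\label{thm:ordered}
Suppose that the network is ordered, $\tau_m\to\tau\in(0,\infty)$, and $\psi$ is $C^2$ with a Hessian of polynomial growth. After a deterministic centering, $\log\|g_1\|$ converges in law to a nondegenerate Gaussian. Nevertheless,
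\[
\frac{\max_i\|g_i\|}{\min_i\|g_i\|}=1+o_P(1).
\]
In particular, $\max_i\|\epsilon_i\|\le(2+o_P(1))\min_i\|g_i\|$.
\end{theorem}

Lognormality over the weights thus does not imply heavy-tailed noise. Away from the critical case $q=\chi=1$, and for smooth activations, the noise is heavy-tailed relative to a typical gradient exactly when the network is decorrelating.

\subsection{Beyond Initialization}

The first extension verifies the noise assumption of \citet{tong}, conditionally on the initialization, along every SGD trajectory of the linearized network.

\begin{corollary}\label{cor:linear}
In the setting of Theorem~\ref{thm:law}, suppose that $\lambda'$ is bounded, and replace each $f_i$ by its linearization in $w$ at the initialization. Let $K_{\Psi_\beta}(w)$ be the resulting noise scale at $w$. Then $\sup_wK_{\Psi_\beta}(w)=O_P(M)$ for every $\beta\in(1,2)$.
\end{corollary}

The second extension concerns the nonlinear network. Let $\lambda(t)=2\log(1+e^{-t})$. Draw a standard Gaussian teacher $w^\star$, and then draw independent labels with $\PP(y_i=1)=(1+e^{-f_i(w^\star)})^{-1}$. Teacher and student share the masks and the untrained weights. Then $w^\star$ minimizes the population risk. The equilibrium law of Langevin training with weight decay, at the Bayesian temperature, is
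\begin{equation}\label{eq:gibbs}
\pi(dw)\propto\exp\Big(-\frac12\sum_{i\in[n]}\lambda(y_if_i(w))-\frac12\|w\|^2\Big)\,dw .
\end{equation}

\begin{corollary}\label{cor:teacher}
With these labels, Theorems~\ref{thm:law}--\ref{thm:ordered} hold for the gradients at $w^\star$, and also for the gradients at a sample $w\sim\pi$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

In normalized residual networks, depth produces lognormal gradient noise when the network keeps examples apart. The $\beta$-heavy model then holds for $\beta<2$ at the scale of a typical gradient, and sub-Weibull models do not. Minibatch averaging produces stable laws before it produces Gaussian ones.

The results have three main limits. They do not cover the critical case $q=\chi=1$, which includes ReLU without dropout. They do not follow the nonlinear network along an SGD trajectory. Finally, they concern depth at least proportional to width, where decorrelating networks are hard to train \citep{schoenholz}. We have proved that this mechanism generates heavy tails, but not that it dominates in any particular experiment.

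\appendix
\section*{Appendix}

Backward passes through shared weights are hard to analyze jointly. We instead differentiate forward along a Gaussian direction, which turns the log-derivatives of all examples into one martingale indexed by depth. We compare this martingale with a Gaussian vector and then remove the direction by deconvolution.

Set $\delta=m^{-1/4}$ and $k_0=\lceil\log^2m\rceil$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(m^{-r})$ for every $r$. Our bounds are uniform over examples and blocks, so we may intersect polynomially many such events. We write $X=O_*(x_m)$ if, for every $r$, $\|X\|_{L^r}\le C_rx_m$ for all large $m$. The constant $\nu>0$ may decrease from line to line.

\section{General Lemmas}

\begin{lemma}[Mehler and Gebelein; see \citealp{janson}]\label{lem:mehler}
Let $z,z'$ be jointly Gaussian standard vectors with cross-covariance $cI$, and let $H,H'$ be square integrable. Then $|\Cov(H(z),H'(z'))|\le|c|\,(\Var H(z)\Var H'(z'))^{1/2}$. For real $H$, we have $\Cov(H(z),H(z'))=\sum_{l\ge1}r_lc^l$ with $r_l\ge0$. If $H$ has a square integrable weak gradient, then $\sum_l lr_l=\EE\|\nabla H(z)\|^2$.
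\end{lemma}

For $b>0$ and $x\in\RR^n$, define
\[
P_b(x)=\frac1{\log n}\log\sum_{i\in[n]}\exp\big(b\sqrt{\log n}\;x_i\big).
\]

\begin{lemma}[Random energy model; {\citealp[Chapter~9]{bovier}}]\label{lem:rem}
For independent $Z_i$, the variable $P_b((\sigma Z_i)_i)$ converges in probability to $\Lambda(b)$. Here $\Lambda(b)=1+\sigma^2b^2/2$ for $b\le\sqrt2/\sigma$, and $\Lambda(b)=\sqrt2\,\sigma b$ otherwise.
\end{lemma}

\begin{lemma}\label{lem:factor}
Let $X\in\RR^n$ be random, and suppose that each $N_i$ is standard normal given $X$. Then $P_b((X_i+\log|N_i|)_i)-P_b(X)=o_P(1)$, whatever the dependence among the $N_i$.
\end{lemma}

\begin{proof}
With probability tending to one, $\max_i|N_i|\le\log n$. The share of $\sum_i\exp(b\sqrt{\log n}X_i)$ carried by indices with $|N_i|\le1/\log n$ has mean at most $1/\log n$. It is therefore below $1/2$ with probability tending to one. On both events, the difference is at most $(b\sqrt{\log n}\log\log n+\log2)/\log n$ in absolute value.
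\end{proof}

\section{Estimates for One Block}

Fix orthogonal unit vectors $h,e$ and one block. Write $F=F(h)$ and $T=DF(h)e$. Let $Y$ be the derivative of $F(h)$ in an independent standard Gaussian direction of the block's weights. These derivatives exist almost surely, since the pre-activations have a density. If $\Pi$ projects onto $F^\perp$, the Jacobian $J$ of the normalized block satisfies $Je=\Pi T/\|F\|$. Put $\xi=\log\|Je\|$.

Primes refer to a second example, which has its own masks. The overlaps of the two examples are
\[
c=\ip h{h'},\qquad\rho_1=\ip e{h'},\qquad\rho_2=\ip h{e'},\qquad\rho_3=\ip e{e'}.
\]
Let $\iota=\chi+1-2a^2>0$ and $v_1=\frac14\Var Q+\frac12(1-a^4)+\frac12(1-a^4/\chi^2)>0$.

\begin{lemma}\label{lem:block}
The following hold uniformly in $h,e,h',e'$.
\begin{enumerate}
\item[(i)] Every inner product among $F,T,Y$, and among $F,T,F',T'$, differs from its mean by $O_*(m^{-1/2})$. The mean Gram matrix of $F,T,Y$ is $\operatorname{diag}(1,\chi,\iota)$. Also $\EE\ip F{F'}=R(c)$ and, for $|c|<1$,
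\[
\EE\ip T{F'}=R'(c)\rho_1,\quad \EE\ip F{T'}=R'(c)\rho_2,\quad \EE\ip T{T'}=R'(c)\rho_3+R''(c)\rho_1\rho_2 .
\]
\item[(ii)] We have $1/\|F\|=O_*(1)$, and the law of $\xi$ does not depend on $(h,e)$. With $\mu=\EE\xi$,
\[
\mu=\tfrac12\log\chi+O(1/m),\qquad \xi-\mu=O_*(m^{-1/2}),\qquad \EE e^{2\xi}=\chi(1+O(1/m)).
\]
\item[(iii)] We have $m\Var\xi=v_1+O(m^{-1/2})$. In the decorrelating phase, $v_0:=v_1-v$ is nonnegative and
\[
m\Cov(\xi,\xi')=v_0+O\big(m^{-1/2}+|c-c_*|+|\rho_1|+|\rho_2|+|\rho_3|\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on the $W_j$, their perturbations and the masks. The vectors are then jointly Gaussian, with means among $ah,ae,ah',ae',0$, and their centered coordinates are i.i.d. Consider two of them, $X$ and $X'$, with conditional means $x,x'$. Their coordinate covariance is $s/m$, where $s$ is an average of $m$ i.i.d.\ variables with all moments bounded. Conditionally,
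\begin{equation}\label{eq:wick}
\EE\ip X{X'}=\ip x{x'}+s,\qquad
\Cov(\|X\|^2,\|X'\|^2)=\frac{4s\ip x{x'}+2s^2}{m}.
\end{equation}
Rosenthal's inequality, applied first to the coordinates and then to $s$, gives the concentration. The means for one example follow because $W_jh$, $W_je$ and the perturbation of $W_jh$ are independent standard Gaussian vectors. The identity $\EE\ip F{F'}=R(\ip h{h'})$ is immediate. Differentiating it along great circles in the directions $e$ and $e'$ gives the other three identities. Polynomial growth of $\nabla\psi$ justifies the differentiation.

(ii) Rotation invariance shows that the law of $\xi$ is fixed. Conditionally as above, $[F\ T]=a[h\ e]+\mathsf G\mathsf C$, where $\mathsf G$ is a standard Gaussian $m\times2$ matrix and $\mathsf C$ is a $2\times2$ matrix. Let $\mathsf G_0$ and $\mathsf G_1$ be the components of $\mathsf G$ in $\operatorname{span}(h,e)$ and its complement. For a unit vector $y\in\RR^2$,
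\[
\|[F\ T]y\|\ge\max\big\{a-\|\mathsf G_0\|\|\mathsf Cy\|,\ s_{\min}(\mathsf G_1)\|\mathsf Cy\|\big\}
\ge\frac{a}{1+\|\mathsf G_0\|/s_{\min}(\mathsf G_1)} .
\]
The quantity $s_{\min}(\mathsf G_1)^{-2}$ is at most $\operatorname{tr}(\mathsf G_1^\top\mathsf G_1)^{-1}$. This trace is a sum of two inverse chi-square variables with $m-3$ degrees of freedom, so it is $O_*(1)$. Hence $1/\|F\|$, $1/\|\Pi T\|$ and $e^{\pm\xi}$ are all $O_*(1)$.

Now $e^{2\xi}=\|T\|^2/\|F\|^2-\ip TF^2/\|F\|^4$. Apply Taylor's formula on the overwhelming event that these three inner products are within $\delta$ of their means, and H\"older's inequality on its complement. This gives
\begin{equation}\label{eq:taylor}
\xi=\tfrac12\log\chi+\tfrac12\big(\|T\|^2/\chi-\|F\|^2\big)+O_*(1/m).
\end{equation}
The middle term is centered and $O_*(m^{-1/2})$. The first two estimates follow, and a second-order expansion of $e^{2(\xi-\mu)}$ gives the third.

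(iii) By \eqref{eq:taylor}, it suffices to compute the covariance of the middle terms. The conditional mean of $\|T\|^2/\chi-\|F\|^2$ is a constant plus an average of $m$ copies of $Q$. We use the law of total covariance and \eqref{eq:wick}, with $\EE s^2=(\EE s)^2+O(1/m)$.

For one example, $\EE s$ equals $1-a^2$, $\chi-a^2$ and $0$ for the pairs $(F,F)$, $(T,T)$ and $(F,T)$, respectively. This gives $v_1$. For two examples with overlaps $(c_*,0,0,0)$, $\EE s$ equals $(1-a^2)c_*$ for $(F,F')$ and vanishes for the other three pairs. This gives
\[
\tfrac14\Cov(Q,Q')+\tfrac12(1-a^4)c_*^2=v_1-v.
\]
It is nonnegative by Lemma~\ref{lem:mehler}, applied to $\EE[Q\mid z]$. For general overlaps the leading expression is bounded. It is smooth near $(c_*,0,0,0)$, because $(W_jh,W_je,W_jh',W_je')$ has a nondegenerate Gaussian density there. The stated error follows.
\end{proof}

\section{Propagation through Depth}

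\paragraph{Gaussian probes.}
Suppose for now that $L_0$ is fixed, or that $\chi>1$ and $L_0=k_0$. Let $U^1,\dots,U^n$ be standard Gaussian directions in parameter space, independent of the network. We take these probes either independent or all equal. Let $\cG_k$ be generated by the weights, masks and probe coordinates of the first $k$ blocks.

Let $u_k^i$ be the derivative of $h_k^i$ in the direction $U^i$. It is orthogonal to $h_k^i$, and $u_0^i=0$. It satisfies $u_k^i=J_k^iu_{k-1}^i$, with the additional term $\Pi Y/\|F\|$ when $k\le L_0$. By Lemma~\ref{lem:block}(i), w.o.p.,
\[
\|u_k^i\|^2=(1+O(\delta))\big(\chi\|u_{k-1}^i\|^2+\iota\mathbf 1_{k\le L_0}\big).
\]
Therefore, w.o.p.,
\begin{equation}\label{eq:early}
\|u_{k_0}^i\|=\gamma\,(1+O(m^{-1/5})),\qquad \gamma^2=\iota\sum_{k\le L_0}\chi^{k_0-k}.
\end{equation}
Let $e_{k_0}^i$ be the direction of $u_{k_0}^i$, or any measurably chosen unit tangent vector if $u_{k_0}^i=0$. For $k>k_0$, put $\xi_k^i=\log\|J_k^ie_{k-1}^i\|$ and $e_k^i=J_k^ie_{k-1}^i/\|J_k^ie_{k-1}^i\|$. Define
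\[
S_i=\sum_{k=k_0+1}^L(\xi_k^i-\mu),\qquad
\kappa=\frac{\gamma e^{(L-k_0)\mu}}{\sqrt m}=\frac{\chi^{L/2}}{\sqrt m}\,e^{O(\tau_m)}.
\]
By Lemma~\ref{lem:block}(ii), the conditional law of $\xi_k^i$ given $\cG_{k-1}$ is always the same. So each $S_i$ is a centered i.i.d.\ sum, and $S=(S_i)_i$ is the endpoint of a martingale.

Write $G_i=\|\nabla_wf_i\|$ and $D_i=\ip{\nabla_wf_i}{U^i}=\ip o{u_L^i}$. We have two representations of $D_i$:
\begin{equation}\label{eq:probe}
D_i=G_iN_i'=\frac{\|u_L^i\|}{\sqrt m}N_i,
\qquad
\frac{\|u_L^i\|}{\sqrt m}=\kappa e^{S_i}(1+O(m^{-1/5}))\quad\text{w.o.p.}
\end{equation}
Given the network, the $N_i'$ are standard normal, and they are independent if the probes are. Given $\cG_L$, the $N_i=\sqrt m\ip o{e_L^i}$ are jointly Gaussian and standard, with correlations $\ip{e_L^i}{e_L^j}$. In particular, every $G_i$ is positive w.o.p.

\paragraph{Training all blocks.}
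Let $\chi>1$ and $L_0=L$. Probing block $k$ alone shows that its part of $\nabla_wf_i$ has mean square norm at most $C(\EE e^{2\xi})^{L-k}/m\le e^{C\tau_m}\chi^{-k}\kappa^2$. By Markov's inequality, for any fixed $r$, the blocks $k>k_0$ contribute at most $m^{-r}\kappa$ to every gradient norm, w.o.p. For large $r$, this contribution and its projection on $U$ are absorbed by the errors $O_P(\kappa m^{-\nu})$ below. We therefore replace $L_0=L$ by $L_0=k_0$.

\medskip
In the rest of this appendix the network is decorrelating.

\begin{lemma}\label{lem:overlap}
The map $R$ has a unique fixed point $c_*\in[0,1)$. With overwhelming probability, after every block $k\ge2k_0$, all pairs of distinct examples satisfy $|c-c_*|+|\rho_1|+|\rho_2|+|\rho_3|=O(\delta)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mehler}, $R$ is a power series with nonnegative coefficients. If $q<1$, then $R(1)<1$ and $R'(1)<\chi$. If $q=1$, then $R(1)=1$ and $R'(1)=\chi>1$. In both cases $R(c)-c$ is convex on $[0,1]$, nonnegative at $0$, and negative just below $1$. Thus it has a unique zero $c_*$ in $[0,1)$ and is negative on $(c_*,1)$.

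Fix $\bar c\in(c_*,1)$. Comparing coefficients gives, for $|c|\le\bar c$,
\[
|R(c)|\le R(\bar c)<\bar c,\qquad
|R(c)-c_*|\le\vartheta|c-c_*|,\qquad
\vartheta=\frac{R(\bar c)-c_*}{\bar c-c_*}<1.
\]
By Lemma~\ref{lem:block}(i), w.o.p.\ every block maps $c$ to $R(c)+O(\delta)$. If $\bar c$ is close enough to $1$, then $|c|\le\bar c$ holds initially when $q=1$, and after one block when $q<1$. This bound persists, and $c-c_*=O(\delta)$ from block $k_0$ on.

From then on, the same lemma shows that w.o.p.\ each block acts by
\[
\rho_l\mapsto\frac{R'(c_*)}{\sqrt\chi}\rho_l+O(\delta)\quad(l=1,2),
\qquad
\rho_3\mapsto\frac{R'(c_*)\rho_3+R''(c_*)\rho_1\rho_2}{\chi}+O(\delta).
\]
We have $0\le R'(c_*)\le\vartheta<1$. Also $R'(c_*)<\chi$, because either $\chi>1$ or $R'(1)<\chi$. Hence $R'(c_*)<\min\{1,\chi\}\le\sqrt\chi$, and the linear coefficients in all three recursions are below $1$. The overlaps start in $[-1,1]$, so they are $O(\delta)$ after $k_0$ more blocks.
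\end{proof}

Put $\sigma_m^2=v\tau_m$ and $\widetilde S_i=\sqrt{v_0\tau_m}\,Z_0+\sigma_mZ_i$, with $Z_0,\dots,Z_n$ independent.

\begin{proposition}[Gaussian comparison]\label{prop:compare}
Let $\Phi\in C^3(\RR^n)$ satisfy $\sum_{i,j}|\partial_{ij}\Phi|\le C_\Phi$ and $\sum_{i,j,l}|\partial_{ijl}\Phi|\le C_\Phi$ everywhere. Then
\[
|\EE\Phi(S)-\EE\Phi(\widetilde S)|\le C\,C_\Phi\,m^{-1/5}.
\]
\end{proposition}

\begin{proof}
Write $\widetilde S=\sum_{k=k_0+1}^L\widetilde\eta_k$ with i.i.d.\ centered Gaussian vectors $\widetilde\eta_k$, independent of everything else. Put $\eta_k=(\xi_k^i-\mu)_i$ and $X_k=\sum_{k_0<l<k}\eta_l+\sum_{l>k}\widetilde\eta_l$. The difference telescopes into
\[
\sum_{k=k_0+1}^L\EE\big[\Phi(X_k+\eta_k)-\Phi(X_k+\widetilde\eta_k)\big].
\]
Expand around $X_k$, and condition on $\cG_{k-1}$ and $(\widetilde\eta_l)_{l>k}$. The first-order terms vanish exactly. The second-order term is at most
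\[
C_\Phi\,\EE\max_{i,j}\big|\EE[\eta_k^i\eta_k^j\mid\cG_{k-1}]-\EE[\widetilde\eta_k^i\widetilde\eta_k^j]\big| .
\]
By Lemmas~\ref{lem:block}(iii) and~\ref{lem:overlap}, this is $O(C_\Phi/m)$ for every $k$ and $O(C_\Phi\delta/m)$ for $k>2k_0$. For every $r\ge3$,
\[
\EE\|\eta_k\|_\infty^3+\EE\|\widetilde\eta_k\|_\infty^3\le C_rn^{3/r}m^{-3/2}.
\]
This is $O(m^{-5/4})$ for large $r$, since $n$ is polynomial in $m$. The total error is $C_\Phi\,O(k_0/m+Lm^{-5/4})$, which proves the claim.
\end{proof}

Let $\bar S=\avg S_i$ and $A=\kappa e^{\bar S}$. Since $\EE\bar S^2\le C\tau_m$, we have $\log(A/\kappa)=O_P(\sqrt{\tau_m})$. Because $\tau_m=o(\log m)$, the factors $(A/\kappa)^{\pm1}$ and $e^{C\tau_m}$ can be absorbed into any error $O_P(m^{-\nu})$.

\begin{lemma}[Self-averaging]\label{lem:average}
Let $H:\RR\to\mathbb C$, possibly depending on $m$, be measurable with $|H|\le1$. Suppose that $\varphi(x)=\EE H(e^xN)$ has three continuous derivatives, bounded uniformly in $m$. Then, uniformly over deterministic signs $y_i$ and with $Z,N$ independent,
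\[
\avg H(y_iD_i/A)=\EE H(e^{\sigma_mZ}N)+O_P(m^{-\nu}).
\]
\end{lemma}

\begin{proof}
Condition on $\cG_L$. By Lemmas~\ref{lem:mehler} and~\ref{lem:overlap}, the left side has conditional variance $O(\delta+1/n)$ w.o.p. By \eqref{eq:probe}, its conditional mean is $\avg\varphi(S_i-\bar S)+O(m^{-1/5})$ w.o.p. Now apply Proposition~\ref{prop:compare} to
\[
\Phi(x)=\Big|\avg\varphi(x_i-\bar x)-\EE\varphi(\sigma_mZ)\Big|^2 ,
\]
where $\bar x$ is the average of the $x_i$. The gradient of $x_i-\bar x$ has $\ell^1$ norm at most $2$, so $C_\Phi=O(1)$. The term $Z_0$ cancels in $\Phi(\widetilde S)$, and independence gives $\EE\Phi(\widetilde S)\le C(1+\sigma_m^2)/n$. Thus $\EE\Phi(S)=O(m^{-\nu})$.
\end{proof}

\begin{lemma}[Centering]\label{lem:center}
Uniformly in $i$, $\|\epsilon_i\|=(1+O_P(\delta))G_i+O_P(\kappa m^{-\nu})$. If all probes equal $U$, then
\[
\avg\big|\ip{\epsilon_i}U-\lambda'(0)y_iD_i\big|=O_P(\kappa m^{-\nu}).
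\]
\end{lemma}

\begin{proof}
Each $f_i$ has law $\mathcal N(0,1/m)$. So w.o.p., for any choice of labels,
\begin{equation}\label{eq:loss}
g_i=(1+O(\delta))\lambda'(0)y_i\nabla_wf_i .
\end{equation}
Take all probes equal to $U$. Since $\EE e^{2S_i}\le e^{C\tau_m}$, both $\avg\|u_L^i\|^2/m$ and $\avg D_i^2$ are $O_P(\kappa^2e^{C\tau_m})$. Given $\cG_L$, the variable $\avg y_iD_i$ is centered Gaussian. By Lemma~\ref{lem:overlap}, its variance is w.o.p.\ at most
\[
(C\delta+1/n)\avg\|u_L^i\|^2/m .
\]
Together with \eqref{eq:loss}, these bounds give $\ip{\bar g}U=O_P(\kappa m^{-\nu})$ and the second claim. Finally, $\ip{\bar g}U$ is $\|\bar g\|$ times a standard normal variable. Hence $\|\bar g\|=O_P(\kappa m^{-\nu})$, which gives the first claim.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Use independent probes.

(i) Fix $s\in\RR$ and let $\varpi(s)=\EE|N|^{\ii s}=2^{\ii s/2}\Gamma(\frac{1+\ii s}2)/\sqrt\pi$, which is nonzero. Lemma~\ref{lem:average} with $H(x)=|x|^{\ii s}$ gives
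\[
\avg|D_i/A|^{\ii s}=\varpi(s)e^{-\sigma^2s^2/2}+o_P(1).
\]
The $N_i'$ are independent given the network, so we also have
\[
\avg|D_i|^{\ii s}=\varpi(s)\avg G_i^{\ii s}+O_P(n^{-1/2}).
\]
Multiply the second identity by $A^{-\ii s}$, which has modulus one, and compare. We obtain $\avg(G_i/A)^{\ii s}\to e^{-\sigma^2s^2/2}$ in probability. Thus the empirical law of $\log(G_i/A)$ converges weakly in probability to $\mathcal N(0,\sigma^2)$. By Lemma~\ref{lem:center}, so does that of $\log(\|\epsilon_i\|/A)$. The limiting distribution function is continuous and strictly increasing. Hence the distribution functions converge uniformly and $M/A\to1$. This proves (i), and it shows that $\log(M/\kappa)=O_P(1)$.

(ii) The sums of the absolute first, second and third partial derivatives of $P_b$ are at most $b/\sqrt{\log n}$, $2b^2$ and $6b^3\sqrt{\log n}$. So Proposition~\ref{prop:compare} applies to $\Phi=\exp(-(P_b-\Lambda(b))^2)$ with $C_\Phi=O(\sqrt{\log n})$. Lemma~\ref{lem:rem} gives $P_b(\widetilde S)\to\Lambda(b)$, since neither $Z_0$ nor the difference $\sigma_m-\sigma$ affects the limit. Therefore $P_b(S)\to\Lambda(b)$ in probability.

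Apply Lemma~\ref{lem:factor} to both representations in \eqref{eq:probe}. With $t_i=\log(G_i/\kappa)/\sqrt{\log n}$, this gives
\begin{equation}\label{eq:partition}
\sum_{i\in[n]}n^{bt_i}=n^{\Lambda(b)+o_P(1)}\qquad\text{for every }b>0.
\end{equation}
The largest term is at least a $1/n$ share of the sum. Letting $b\to\infty$ shows that $\max_it_i\to\sqrt2\,\sigma$. For $t\in(0,\sqrt2\,\sigma)$, the choice $b=t/\sigma^2$ gives
\[
\#\{i:t_i\ge t\}\le n^{1-t^2/(2\sigma^2)+o_P(1)}.
\]

For the lower bound, take $\varepsilon>0$ with $t'=t+\varepsilon<\sqrt2\,\sigma$, and put $b=t'/\sigma^2$. Use \eqref{eq:partition} at $b\pm\theta$ for a small $\theta>0$. It shows that the indices with $|t_i-t'|>\varepsilon$ contribute at most $n^{\Lambda(b)+\sigma^2\theta^2/2-\theta\varepsilon+o_P(1)}$ to the sum at $b$. This is a vanishing share when $\theta$ is small. The other indices all have $t_i\ge t$, and there must be at least $n^{\Lambda(b)-b(t'+\varepsilon)+o_P(1)}$ of them. Let $\varepsilon\downarrow0$.

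Finally, the exponent is continuous in $t$. Lemma~\ref{lem:center} and $\log(M/\kappa)=O_P(1)$ therefore allow us to replace $G_i/\kappa$ by $\|\epsilon_i\|/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orlicz}]
The definition of $K_\Psi$ gives
\begin{equation}\label{eq:sandwich}
\max\Big\{\frac M{\Psi^{-1}(2)},\ \frac{\max_i\|\epsilon_i\|}{\Psi^{-1}(n)}\Big\}\le K_\Psi\le\frac{\max_i\|\epsilon_i\|}{\Psi^{-1}(1)}.
\end{equation}
For $\beta>2$ and for sub-Weibull $\Psi$, we have $\log\Psi^{-1}(n)=o(\sqrt{\log n})$, so Theorem~\ref{thm:law}(ii) settles the third case. Since $\log\Psi_2^{-1}(n)\sim\sqrt{\log n}$, \eqref{eq:sandwich} also gives the lower bounds in the other two cases.

\emph{Upper bound for $\beta=2$.} Fix $s$ with $(\sqrt2\,\sigma-1)_+<s<\sqrt2\,\sigma$, and let $K=Me^{s\sqrt{\log n}}$. Examples with $\|\epsilon_i\|\le K/2$ contribute at most $\Psi_2(1/2)<1/2$ to $\avg\Psi_2(\|\epsilon_i\|/K)$. Any other example has $\|\epsilon_i\|=Me^{t\sqrt{\log n}}$ with $s-o(1)\le t\le\sqrt2\,\sigma+o_P(1)$, and its summand is at most $n^{(t-s)_+^2+o_P(1)}$. By the choice of $s$,
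\[
(t-s)^2-\frac{t^2}{2\sigma^2}<0\qquad\text{for all }t\in[s,\sqrt2\,\sigma].
\]
Split the range of $t$ into finitely many short intervals and apply Theorem~\ref{thm:law}(ii) to each. These examples contribute $o_P(1)$ in total, so $K_{\Psi_2}\le K$ with probability tending to one.

\emph{Upper bound for $\beta<2$.} The variable $S_i$ is a sum of $O(m)$ centered i.i.d.\ terms that are $O_*(m^{-1/2})$. Truncating them at $\delta$ changes nothing w.o.p., and it changes their means by $O(m^{-r})$ for every $r$. Bernstein's inequality then gives a constant $c_0>0$ such that
\[
\PP(S_i>t)\le Ce^{-c_0t^2}+O(m^{-r})\qquad(0\le t\le\log m).
\]
The variable $N_i'$ is independent of $G_i$, and $\PP(|N_i'|\ge1/2)\ge1/2$. So \eqref{eq:probe} gives, with a smaller $c_0$,
\[
\PP(G_i>\kappa e^t)\le2\,\PP(e^{S_i}|N_i|>e^t/4)+O(m^{-r})\le Ce^{-c_0t^2}+O(m^{-r}).
\]
For $t\le t_n:=2\sigma\sqrt{\log n}$, the last term is absorbed by taking $r$ large. Since $\beta<2$, integration yields
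\[
\EE\big[\Psi_\beta(G_i/\kappa)\mathbf 1_{G_i\le\kappa e^{t_n}}\big]\le C.
\]
The preceding proof shows that $\max_iG_i\le\kappa e^{t_n}$ with probability tending to one. Thus $\avg\Psi_\beta(G_i/\kappa)=O_P(1)$. By convexity, the empirical Orlicz norm of $(G_i)_i$ satisfies
\begin{equation}\label{eq:Gnorm}
\|(G_i)_i\|_{\Psi_\beta}=O_P(\kappa)=O_P(M).
\end{equation}
Lemma~\ref{lem:center} and the triangle inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Take all probes equal to $U$, and let $\Delta=\Delta_m\ge1$ be deterministic. Apply Lemma~\ref{lem:average} to $H(x)=e^{\ii sx/\Delta}$ with $s\ne0$. Here $\varphi(x)=\exp(-s^2e^{2x}/(2\Delta^2))$ is a translate of a fixed function with bounded derivatives. Together with Lemma~\ref{lem:center}, this gives
\[
\avg\exp\Big(\frac{\ii s\ip{\epsilon_i}U}{A\Delta}\Big)=1-\frac{I(s)}B+O_P(m^{-\nu}),
\qquad
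I(s)=B\,\EE\Big[1-\exp\Big(-\frac{s^2e^{2\sigma_mZ}}{2\Delta^2}\Big)\Big].
\]
The $B$th power of the left side is the conditional characteristic function of $B\ip{\epsilon^{(B)}}U/(A\Delta)$. Since $B=m^{o(1)}$, this power equals $(1-I(s)/B)^B+o_P(1)$. Also $B\to\infty$, so it remains to find the limit of $I(s)$.

If $\alpha<2$, define $t$ by $\PP(Z>t)=1/B$ and take $\Delta=e^{\sigma_mt}$. Then $t/\sigma_m\to\alpha$, and $Be^{-t^2/2}/\sqrt{2\pi}\sim t$ by Mills' ratio. Substituting $Z=t+x/\sigma_m$ gives
\[
I(s)=(\alpha+o(1))\int_\RR\big(1-e^{-s^2e^{2x}/2}\big)\,e^{-xt/\sigma_m-x^2/(2\sigma_m^2)}\,dx
\longrightarrow C_\alpha|s|^\alpha,
\]
where $C_\alpha=2^{-\alpha/2}\Gamma(1-\alpha/2)$. Dominated convergence applies because $0<\alpha<2$. Take $M_B=C_\alpha^{1/\alpha}A\Delta/B$.

If $\alpha>2$, take $\Delta^2=Be^{2\sigma_m^2}$ and put $\Theta(x)=(1-e^{-x})/x$. Shifting $Z$ by $2\sigma_m$ gives
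\[
I(s)=\frac{s^2}2\,\EE\,\Theta\Big(\frac{s^2e^{2\sigma_mZ+2\sigma_m^2}}{2B}\Big).
\]
The argument of $\Theta$ tends to $0$, because $\log B\sim\alpha^2\sigma_m^2/2$. Since $0<\Theta\le1$ and $\Theta(0+)=1$, we get $I(s)\to s^2/2$. Take $M_B=A\Delta/B$.
\end{proof}

\section{Proof for the Ordered Phase}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
Equations \eqref{eq:early}, \eqref{eq:probe} and \eqref{eq:loss} hold in every phase, so we may work with $G_i$ in place of $\|g_i\|$. Lyapunov's central limit theorem gives $S_1\Rightarrow\mathcal N(0,v_1\tau)$. Compute $\EE|D_1/\kappa|^{\ii s}$ from both representations in \eqref{eq:probe} and cancel $\varpi(s)$. This proves the first claim:
\begin{equation}\label{eq:annealed}
\log(G_1/\kappa)\Rightarrow\mathcal N(0,v_1\tau).
\end{equation}

\emph{Reduction to the later blocks.} Let $\tilde f$ be the function on the unit sphere computed by the last $l=L-k_0$ blocks and the readout. It is the same for all examples, because $q=1$. Let $d_i$ be its spherical gradient at $h_{k_0}^i$, and let $\Xi_i$ be the Jacobian of $h_{k_0}^i$ in $w$. Then $G_i=\|\Xi_i^\top d_i\|$.

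Given the first $k_0$ blocks, rotation invariance makes the direction of $d_i$ uniform in the tangent space. So $G_i/\|d_i\|$ has the law of $\|\Xi_i^\top X\|/\|X\|$, where $X$ is standard Gaussian in that space. The range of $\Xi_i$ lies in the tangent space, and $\Xi_i$ and $\Xi_i^\top$ have the same nonzero singular values. Hence $\|\Xi_i^\top X\|$ has the law of $\|\Xi_iU^i\|=\|u_{k_0}^i\|$. By \eqref{eq:early}, w.o.p.,
\begin{equation}\label{eq:reduce}
G_i=(1+O(m^{-1/5}))\,\gamma\|d_i\|/\sqrt m\qquad\text{for all }i.
\end{equation}
With \eqref{eq:annealed}, this gives $\log(\|d_1\|\chi^{-l/2})=O_P(1)$.

\emph{A Hessian bound.} Fix a unit vector $h$ and unit tangent vectors $e,e'$ at $h$. Send the surface
\[
(s,s')\mapsto\frac{h+se+s'e'}{\|h+se+s'e'\|}
\]
through the last $l$ blocks. After $k$ of them, let $t_k,t_k'$ be its first derivatives at $(0,0)$. The radial part of its mixed second derivative has norm $|\ip{t_k}{t_k'}|$. Call the tangential part $r_k$, so that $r_0=0$. The chain rule gives
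\[
\|r_k\|\le\|J_kr_{k-1}\|+\Omega_k\|t_{k-1}\|\|t_{k-1}'\|.
\]
Here $\Omega_k$ is bounded by a polynomial in $1/\|F\|$ and the norms of first and second derivatives of $F$ in unit directions fixed by the earlier blocks. Its conditional mean is $O(1)$, by Lemma~\ref{lem:block}(ii) and the conditioning used in the proof of Lemma~\ref{lem:block}(i).

Since $l=O(m)$, Lemma~\ref{lem:block}(ii) also gives $\EE\|t_k\|\|t_k'\|\le C\chi^k$ and $(\EE e^\xi)^k\le C\chi^{k/2}$. As $\chi<1$,
\[
\EE\|r_l\|\le C\sum_{k\in[l]}\chi^{(l-k)/2}\chi^{k-1}\le C\chi^{l/2}.
\]
The radial part obeys the same bound. Pairing with the independent readout gives $\EE|\nabla^2\tilde f(h)[e,e']|\le C\chi^{l/2}/\sqrt m$, where $\nabla^2$ is the spherical Hessian. Averaging over a uniform $e'$ yields
\begin{equation}\label{eq:hess}
\EE\|\nabla^2\tilde f(h)e\|\le C\chi^{l/2}.
\end{equation}

\emph{Comparison of examples.} Join $x_1$ to $x_i$ by a shortest great-circle arc. Almost surely, no $F_k$ vanishes along the image of this arc. Indeed, $F_k=ah\neq0$ wherever all activations vanish. Elsewhere, given the $W_{kj}$ and the earlier blocks, $F_k$ is a $C^1$ Gaussian curve in $\RR^m$ with locally bounded density, and such a curve almost surely avoids $0$ for $m\ge2$ \citep[Proposition~6.11]{azais}. So the network is $C^2$ near the arc.

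The image of the arc after $k_0$ blocks is independent of $\tilde f$ and has mean length at most $C\chi^{k_0/2}$. Integrating \eqref{eq:hess} along it and summing over $i$ gives
\[
\EE\max_i\big|\|d_i\|-\|d_1\|\big|\le Cn\chi^{k_0/2}\chi^{l/2}=o(\chi^{l/2}).
\]
Together with \eqref{eq:reduce} and the estimate for $\|d_1\|$, this proves the theorem.
\end{proof}

\section{Proofs of the Results beyond Initialization}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
At every $w$, the gradient of example $i$ has norm at most $\|\lambda'\|_\infty G_i$. By Jensen's inequality and the triangle inequality, centering increases an Orlicz norm by at most a factor $2$. The claim follows from \eqref{eq:Gnorm}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:teacher}]
At $w^\star$ the network has the law in \eqref{eq:net}, and only the labels have changed. Equation \eqref{eq:loss} holds for any labels, which is all that Theorem~\ref{thm:ordered} needs.

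For the other theorems, generate the labels from independent uniform variables $\upsilon_i$ on $[0,1]$. Set $y_i=1$ exactly when $\upsilon_i\le(1+e^{-f_i})^{-1}$, and define signs $y_i^0$ by $y_i^0=1$ exactly when $\upsilon_i\le1/2$. The $y_i^0$ are independent of the network and the probes, so we may condition on them in Lemma~\ref{lem:average}. Given the network and the probes, $y_i\ne y_i^0$ has probability at most $|f_i|/4$, which is $O(\delta)$ w.o.p. Hence
\[
\avg|y_i-y_i^0|\,|D_i|=O_P(\kappa m^{-\nu}).
\]
The proof of Lemma~\ref{lem:center} therefore gives both of its conclusions, with $y_i^0D_i$ in place of $y_iD_i$. The labels enter nowhere else, so the theorems hold at $w^\star$.

The measure \eqref{eq:gibbs} is the posterior law of $w^\star$. Given the masks and the untrained weights, $(w,y)$ thus has the same law as $(w^\star,y)$. This is the Nishimori identity \citep{nishimori}, and it transfers every conclusion from $w^\star$ to $w$.
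\end{proof}

\end{document}
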